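# Switching Regret against Unknown Nonlinear Dynamics for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret compares an online learner with a benchmark that stands still on each segment of an arbitrary segmentation. Hall & Willett (2013) showed that the benchmark may instead move according to a non-expansive map, provided the learner is given that map or a short list of candidates. We prove that the map need not be known at all. One deterministic algorithm, FRESET, competes with the trajectories of all non-expansive maps, linear or nonlinear, on all segmentations simultaneously. Its regret is $O(\sum_{\mathcal I} r_{\mathcal I}\sqrt{|\mathcal I|(1+P_{\mathcal I})}\log(e|\mathcal I|))$, where $r_{\mathcal I}$ is the dimension of the dynamics on segment $\mathcal I$ and $P_{\mathcal I}$ is the deviation from them. In dimension $d$, a round costs one gradient, $O(\log T)$ projections and $O(d\log^5T)$ amortized operations. By comparison, covering the class of maps gives regret of order $T^{1-1/(2d+2)}$ with exponentially many experts. The key is an inequality showing that a sequence with small local Fourier coefficients is nearly uncorrelated with every non-expansive trajectory. An inefficient variant improves $r_{\mathcal I}$ to the optimal $\sqrt{r_{\mathcal I}}$. Finally, we show that neither strong convexity nor exp-concavity improves the square-root rate once the dimension is logarithmic in $T$.

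## 1. Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf x_t$ of a closed convex set $\mathcal X\subseteq\mathbb R^d$ in each of $T$ rounds. It then pays $f_t(\mathbf x_t)$ for a convex function $f_t$ chosen by an adversary (Zinkevich, 2003). Its regret against comparators $\mathbf u_1,\dots,\mathbf u_T\in\mathcal X$ is

$$\sum_{t=1}^T f_t(\mathbf x_t)-\sum_{t=1}^T f_t(\mathbf u_t).$$

Static regret takes all $\mathbf u_t$ equal. No learner can match every sequence, so the basic question about changing environments is which sequences can be matched. This paper concerns sequences that keep moving, but do so according to a rule that the learner does not know.

### 1.1. Switching Regret and Dynamical Models

Let $\mathcal S$ be a segmentation, that is, a partition of $[T]$ into intervals. Switching regret allows one fixed comparator per segment. For convex losses, RESET (Pasteris et al., 2024) attains the optimal $O(\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|})$ for every $\mathcal S$. For strongly convex and exp-concave losses, IRESET (Yang et al., 2026) reduces the dependence on the segment length to $\log^2|\mathcal I|$.

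Yang et al. point out that their analysis does not accommodate movement inside a segment. Slow movement is covered by bounds in terms of path length (Zhang et al., 2018; Pasteris et al., 2024; Wang et al., 2026). Persistent movement is not covered. For a comparator that rotates by a fixed angle in each round, all these bounds are linear in $T$.

**Existing framework for dynamical models.** A map $\Phi$ is *non-expansive* if $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|\le\|\mathbf x-\mathbf y\|$ in the Euclidean norm. Examples include rotations, projections, proximal maps, short gradient steps on smooth convex functions, ReLU layers with spectral norm at most one, and all their compositions.

Hall & Willett (2013) apply a given non-expansive $\Phi:\mathcal X\to\mathcal X$ after each gradient step. This replaces the path length by $P_\Phi=\sum_t\|\mathbf u_{t+1}-\Phi(\mathbf u_t)\|$. Zhang et al. (2018) obtain the optimal $O(\sqrt{T(1+P_\Phi)})$ regret in this setting.

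When $\Phi$ is unknown, the general method runs one expert for each member of a finite list or a cover (Hall & Willett, 2015). For fixed $d$, an $\varepsilon$-cover of all non-expansive maps has $\exp(\Theta(\varepsilon^{-d}))$ members. Even when $P_\Phi=0$, the resulting bound is of order

$$\min_\varepsilon\left\{\sqrt{T\varepsilon^{-d}}+T\sqrt\varepsilon\right\}\asymp T^{1-1/(2d+2)}.$$

Other work on unknown dynamics addresses different problems. Ostrovskii (2024) denoises solutions of unknown linear recurrences under Gaussian noise. Hazan et al. (2017) and Marsden & Hazan (2026) predict the outputs of linear systems. Dogariu et al. (2025) predict observations generated by a nonlinear system, at a rate governed by a system-dependent quantity. In our setting the losses are adversarial, and the trajectory is chosen in hindsight and never observed.

We allow the dynamics to have a hidden state and to change between segments.

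**Definition 1.** Let $D$ bound the diameter of $\mathcal X$. A sequence $(\mathbf u_t)_{t\in\mathcal I}$ in $\mathcal X$ is an *$(r,P)$-trajectory* if there exist

- a compact convex set $\mathcal Z\subset\mathbb R^r$ of diameter at most $D$,
- a non-expansive map $\Phi:\mathcal Z\to\mathcal Z$,
- a non-expansive affine readout $\Psi:\mathbb R^r\to\mathbb R^d$,

and states $\boldsymbol\zeta_t\in\mathcal Z$ such that

$$\mathbf u_t=\Psi(\boldsymbol\zeta_t),\qquad \sum_{t,\,t+1\in\mathcal I}\|\boldsymbol\zeta_{t+1}-\Phi(\boldsymbol\zeta_t)\|\le PD.$$

Constant sequences are $(1,0)$-trajectories. The model of Hall and Willett corresponds to $\mathcal Z=\mathcal X$ with the identity readout. Given a pair $(r_{\mathcal I},P_{\mathcal I})$ for each segment, define

$$\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)=\sum_{\mathcal I\in\mathcal S}\left[\sum_{t\in\mathcal I}f_t(\mathbf x_t)-\inf_{\mathbf u}\sum_{t\in\mathcal I}f_t(\mathbf u_t)\right],$$

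where each infimum ranges over all $(r_{\mathcal I},P_{\mathcal I})$-trajectories. We first record what cannot be achieved.

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be the centered ball of diameter 1. Fix $\mathcal S$ and integers $0\le P_{\mathcal I}<|\mathcal I|$. The following hold for every, possibly randomized, learner.*

*(a) If $1\le r_{\mathcal I}\le\min\{d,|\mathcal I|\}$, there are linear losses with unit gradients such that*

$$\mathbb E\,\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)\ge\frac14\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|\max\{r_{\mathcal I},1+P_{\mathcal I}\}}.$$

*(b) If $r_{\mathcal I}=d=2k+1$ with $k\ge1$, there are losses $f_t(\mathbf x)=\frac12\|\mathbf x-\mathbf y_t\|^2$ with $\mathbf y_t\in\mathcal X$ such that*

$$\mathbb E\,\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)\ge\frac1{64\sqrt k}\sum_{\mathcal I\in\mathcal S}|\mathcal I|^{-1/k}\sqrt{|\mathcal I|(1+P_{\mathcal I})}.$$

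**Remark.** The losses in (b) are 1-strongly convex and 1-exp-concave, and $|\mathcal I|^{-1/k}\ge1/2$ when $k\ge\log_2T$. The best rate one can hope for is therefore a square root, for all three types of losses.

### 1.2. Technical Challenges and Our Contributions

Reaching this rate raises two difficulties.

- **Algorithm design.** The class of maps is nonparametric, and learning a Lipschitz map suffers from the curse of dimensionality. The learner must compete with the trajectories of $\Phi$ without estimating $\Phi$.
- **Theoretical analysis.** A bounded non-expansive orbit in finite dimension approaches an orbit of an isometry (cf. Dafermos & Slemrod, 1973). The convergence can be arbitrarily slow, however, and the proof of Theorem 1(b) shows that an orbit can encode $T$ arbitrary bits. We need a finite-time statement that is uniform in $\Phi$.

Our contributions are the following.

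- We give an efficient algorithm, FRESET, with regret $O(\sum_{\mathcal I}r_{\mathcal I}\sqrt{|\mathcal I|(1+P_{\mathcal I})}\log(e|\mathcal I|))$. In particular, it attains $O(d\sqrt{T(1+P_\Phi)}\log T)$ for every non-expansive $\Phi$ at once. To our knowledge, no bound with a dimension-independent exponent was known for this class, even without limits on computation.
- We prove that a sequence whose Fourier sums are small on all dyadic intervals has small correlation with every non-expansive trajectory (Lemma 5).
- We show that $r_{\mathcal I}$ can be improved to $\sqrt{r_{\mathcal I}}$ by an inefficient strategy. Up to logarithmic factors, the trajectories of all non-expansive maps are thus no harder to compete with than those of signed permutation matrices.

**Organization.** Section 2 fixes assumptions and notation. Section 3 contains the algorithm, the central argument and the minimax strategy. Section 4 concludes, and Appendix A gives the remaining proofs.

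## 2. Preliminaries

### 2.1. Assumptions

**Assumption 1.** Each $f_t$ is convex, and its gradients on $\mathcal X$ have norm at most $G$.

**Assumption 2.** The set $\mathcal X$ is closed and convex, with diameter at most $D$.

After translating and rescaling, we take $G=D=1$ and $\mathbf 0\in\mathcal X$ in the algorithm and the proofs. As in earlier work, $T$ is a power of two. Running times count exact arithmetic operations and evaluations of elementary functions.

### 2.2. Segment Tree: Notations, Definitions and Proposition

**Notations.** The vertices of the segment tree are the *dyadic intervals* $(j2^h,(j+1)2^h]\subseteq[T]$, ordered by inclusion. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

When studying one vertex, we relabel its rounds as $[n]$ and set $L=\ln(en)$. Sequences on $[n]$ are extended to $\mathbb Z$ by zero. For an interval $Q$, let

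$$\widehat{\mathbf q}_Q(\omega)=\sum_{t\in Q}e^{-\mathrm i\omega t}\mathbf q_t.$$

**Definition 2.** A sequence $\mathbf q_1,\dots,\mathbf q_n$ in the unit ball is *$\tau$-flat* if $\|\widehat{\mathbf q}_Q(\omega)\|\le\tau\sqrt{|Q|}$ for every dyadic $Q\subseteq[n]$ and every $\omega\in\mathbb R$.

The following facts come from the analysis of Pasteris et al. (2024).

**Proposition 1.** *(a) Let $\mathcal F$ be a partition of $[T]$ into dyadic intervals, and let $\mathcal R$ consist of these intervals and their ancestors. Then $\sum_{J\in\mathcal R}\sqrt{|J|}\le4\sum_{J\in\mathcal F}\sqrt{|J|}$.*

*(b) The maximal dyadic subintervals $J$ of an interval $\mathcal I$ satisfy $\sum_J\sqrt{|J|}\le7\sqrt{|\mathcal I|}$.*

*Proof.* For (a), write $\sqrt{|J|}=\sum_{J'\in\mathcal F,\,J'\subseteq J}|J'|/\sqrt{|J|}$, exchange the sums, and use $\sum_{k\ge0}2^{-k/2}<3.5$. For (b), at most two of the subintervals have any given length, so the same series applies. ∎

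## 3. Our Approach

### 3.1. RESET with Fourier Experts

Algorithm 1 runs the meta-algorithm of RESET on linearized losses. Each vertex uses Hedge (Freund & Schapire, 1997) to mix its own expert with the output of the level below.

---

**Algorithm 1** Fourier RESET (FRESET)

In each round $t$, let $J_0\subset\dots\subset J_H$ be the dyadic intervals containing $t$, where $H=\log_2T$.

1. Start a new expert on each $J_h$ that begins at $t$.
2. Receive $\mathbf x_{t,h}\in\mathcal X$ from the expert of each $J_h$, and set $\mathbf z_{t,0}=\mathbf x_{t,0}$.
3. For $h=1,\dots,H$, set $\mathbf z_{t,h}=p_{t,h}\mathbf x_{t,h}+(1-p_{t,h})\mathbf z_{t,h-1}$, where
$$p_{t,h}=\Big(1+\exp\Big(2^{-h/2}\sum_{s\in J_h,\,s<t}\langle\mathbf g_s,\mathbf x_{s,h}-\mathbf z_{s,h-1}\rangle\Big)\Big)^{-1}.$$
4. Play $\mathbf x_t=\mathbf z_{t,H}$, and send $\mathbf g_t=\nabla f_t(\mathbf x_t)$ to all active experts.

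---

The expert contains no model of the dynamics. It only bets on Fourier coefficients of the gradients. Adding up bettors over a dictionary is the sparse coding method of Zhang et al. (2023), which builds on coin betting (Orabona & Pál, 2016). As in defensive forecasting (Vovk et al., 2005), we use a bound on the bettors' capital to force a sequence to look random. We also batch the bets so that they can be computed by fast Fourier transforms (FFTs).

**The expert.** Consider an expert with rounds $[n]$. In round $t$ it forms a vector $\mathbf w_t\in\mathbb R^d$ and outputs the Euclidean projection $\bar{\mathbf x}_t=\Pi_{\mathcal X}(\mathbf w_t)$. Let $\boldsymbol\nu_t$ be the unit vector along $\mathbf w_t-\bar{\mathbf x}_t$, or zero if the two points coincide. Following Cutkosky (2020), the expert replaces the gradient by

$$\mathbf q_t=\mathbf g_t-\min\{0,\langle\mathbf g_t,\boldsymbol\nu_t\rangle\}\,\boldsymbol\nu_t. \tag{1}$$

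Let $\Lambda$ be the smallest power of two with $\Lambda\ge100L^2$. There is one bettor for each dyadic $Q\subseteq[n]$ of length $m\ge L$ and each $\omega\in\{2\pi j/(8m):0\le j<8m\}$. Its parameters are

$$\beta=\sqrt{L/m},\qquad b=\max\{1,m/\Lambda\},\qquad \gamma_k=\frac{(1+2\beta^2b)^{-k}}{8n^2}.$$

Its potential is $V(\mathbf s)=\cosh(\beta\|\mathbf s\|)$ on $\mathbb C^d$, which we regard as the real space $\mathbb R^{2d}$.

The bettor cuts $Q$ into batches of length $b$, numbered from 1. Suppose $t$ lies in batch $k$. Let $\mathbf s$ be the sum of $e^{-\mathrm i\omega j}\mathbf q_j$ over the earlier batches, and let $\mathbf c$ be the same sum over the rounds $j<t$ of batch $k$. The bet is

$$\mathbf w_t^{Q,\omega}=-\gamma_k\operatorname{Re}\Big[e^{\mathrm i\omega t}\big(\nabla V(\mathbf s)+4\beta^2V(\mathbf s)\,\mathbf c\big)\Big]. \tag{2}$$

Finally, $\mathbf w_t$ is the sum of the bets with $Q\ni t$.

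**Theorem 2.** *Under Assumptions 1 and 2, FRESET satisfies, for all $\mathcal S,\mathbf r,\mathbf P$ simultaneously,*

$$\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)=O\Big(GD\sum_{\mathcal I\in\mathcal S}\sqrt{\kappa_{\mathcal I}\,|\mathcal I|\,(1+P_{\mathcal I})}\;\ln(e|\mathcal I|)\Big),$$

*where $\kappa_{\mathcal I}=\min\{r_{\mathcal I},d\}\cdot\min\{r_{\mathcal I},\sqrt{|\mathcal I|}\}\le r_{\mathcal I}^2$ and the implied constant is absolute. Each round uses one gradient, $O(\log T)$ projections and $O(d\log^5T)$ amortized operations.*

**Remark.** Apart from $\mathcal X$, the algorithm needs only $G$, $D$ and $T$. As with RESET, the cost of a segment does not depend on $T$. The definition of $\kappa_{\mathcal I}$ also gives sublinear regret for hidden states of arbitrarily large dimension: against a single undisturbed trajectory, the regret is always $O(GD\sqrt d\,T^{3/4}\log T)$.

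### 3.2. Our Analysis

The first lemma reduces the problem to one expert and deviation at most 1.

**Lemma 1.** *Suppose that, for every $r$ and all $\|\mathbf g_t\|\le1$, each expert of length $n$ satisfies*

$$\sum_{t=1}^n\langle\mathbf g_t,\bar{\mathbf x}_t-\mathbf u_t\rangle\le\mu(r,n)\sqrt n$$

*against all $(r,1)$-trajectories, where $\mu\ge0$ is nondecreasing in $n$. Then Algorithm 1 satisfies*

$$\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)\le7\sum_{\mathcal I\in\mathcal S}\big(\mu(r_{\mathcal I},|\mathcal I|)+4\big)\sqrt{|\mathcal I|(1+P_{\mathcal I})}.$$

The second lemma says that the corrected gradients are flat, whatever the adversary does.

**Lemma 2.** *The sequence (1) is $10\sqrt L$-flat, and for all $\mathbf u_1,\dots,\mathbf u_n\in\mathcal X$,*

$$\sum_{t=1}^n\langle\mathbf g_t,\bar{\mathbf x}_t-\mathbf u_t\rangle\le1-\sum_{t=1}^n\langle\mathbf q_t,\mathbf u_t\rangle.$$

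*The expert uses $n$ projections and $O(dnL^4)$ other operations.*

It remains to bound the correlation between a flat sequence and a trajectory. Fix an $(r,1)$-trajectory on $[n]$. By Brouwer's theorem, $\Phi$ has a fixed point, which we translate to the origin. Then

$$\mathbf u_t=\mathbf u_0+C\boldsymbol\zeta_t,\qquad\|\boldsymbol\zeta_t\|\le1,\quad\|C\|_{\rm op}\le1,\quad\|\mathbf u_0\|\le2. \tag{3}$$

For $s,t\in\mathbb Z$, define

$$K_{st}=\langle\boldsymbol\zeta_s,\boldsymbol\zeta_t\rangle,\qquad\delta_s=\sum_t|K_{st}-K_{s+1,t+1}|.$$

The next lemma is our only other use of $\Phi$. The monotonicity behind it is the classical starting point of nonlinear ergodic theory (Baillon, 1975; Brézis & Browder, 1976).

**Lemma 3.** $\sum_s\delta_s\le23n$.

*Proof.* Let $\xi_t=\|\boldsymbol\zeta_{t+1}-\Phi(\boldsymbol\zeta_t)\|$ for $t\in[n-1]$, so that $\sum_t\xi_t\le1$. For $s,t\in[n-1]$, non-expansiveness gives

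$$\|\boldsymbol\zeta_{t+1}\|\le\|\boldsymbol\zeta_t\|+\xi_t,\qquad\|\boldsymbol\zeta_{s+1}-\boldsymbol\zeta_{t+1}\|\le\|\boldsymbol\zeta_s-\boldsymbol\zeta_t\|+\xi_s+\xi_t.$$

These norms lie in $[0,1]$, so their squares increase by at most $2\xi_t$ and $2(\xi_s+\xi_t)$, respectively.

A sequence in $[0,1]$ whose increases sum to at most $a$ has total variation at most $1+2a$. Along any diagonal of $[n]^2$, the variation is therefore at most 5 for each of $\|\boldsymbol\zeta_s\|^2$ and $\|\boldsymbol\zeta_t\|^2$, and at most 9 for $\|\boldsymbol\zeta_s-\boldsymbol\zeta_t\|^2$. By polarization, it is at most $9.5$ for $K_{st}$. Zero padding adds at most 2, and there are fewer than $2n$ diagonals. ∎

Thus $K$ has rank at most $r$ and changes little along its diagonals. We combine these two facts through a recursion over the levels of the tree.

Take any $\mathbf q_1,\dots,\mathbf q_n\in\mathbb R^d$. For a power of two $m\le n$, define

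$$W=\sum_t\mathbf q_t\boldsymbol\zeta_t^\top,\qquad\Gamma^m_{st}=\frac1m\sum_{j=0}^{m-1}\langle\mathbf q_{s-j},\mathbf q_{t-j}\rangle,\qquad E^m_{st}=K_{st}-K_{s+m,t+m}.$$

The matrix $E^m$ is supported on the indices $(-m,n]$. Let $\mathcal Q_m$ partition this range into consecutive intervals of length $m$. For $Q\in\mathcal Q_m$, put

$$\rho_Q=m+\sum_{s\in Q\cup(Q+m)}\delta_s.$$

Let $\rho$ be the diagonal matrix on $(-m,n]$ with entry $\rho_s=\rho_Q$ for $s\in Q$. Matrices multiplied by $\rho$ are restricted to this range.

**Lemma 4.** *(a) For every power of two $M\le n$,*

$$\|W\|_F^2=\langle K,\Gamma^M\rangle+\frac12\sum_{m<M}\langle E^m,\Gamma^m\rangle,$$

*where $m$ ranges over powers of two.*

*(b) We have $\sum_{Q\in\mathcal Q_m}\rho_Q\le48n$. The matrix $\bar E^m=\rho^{-1/2}E^m\rho^{-1/2}$ has operator norm at most 1 and rank at most $2r$.*

*(c) For every real vector $a$ supported on $(-m,n]$,*

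$$0\le a^\top\Gamma^ma\le\frac1{2\pi m}\int_0^{2\pi}\Big\|\sum_{Q\in\mathcal Q_m}\overline{\widehat a_Q(\omega)}\,\big(\widehat{\mathbf q}_Q(\omega)+\widehat{\mathbf q}_{Q-m}(\omega)\big)\Big\|^2d\omega.$$

*Proof.* (a) We have $\|W\|_F^2=\langle K,\Gamma^1\rangle$ and $\Gamma^{2m}_{st}=\frac12(\Gamma^m_{st}+\Gamma^m_{s-m,t-m})$. Shifting the indices gives the recursive equation

$$\langle K,\Gamma^m\rangle=\langle K,\Gamma^{2m}\rangle+\tfrac12\langle E^m,\Gamma^m\rangle,$$

which we sum over $m<M$.

(b) Lemma 3 gives $\sum_Q\rho_Q\le(n+m)+46n\le48n$. By telescoping,

$$\sum_t|E^m_{st}|\le\delta_s+\dots+\delta_{s+m-1}\le\rho_s.$$

Since $E^m$ is symmetric, $|a^\top E^ma|\le\sum_{s,t}|E^m_{st}|\,a_s^2\le a^\top\rho a$. This proves the norm bound. The rank bound holds because $E^m$ is a difference of two Gram matrices of vectors in $\mathbb R^r$.

(c) We have $a^\top\Gamma^ma=\frac1m\sum_{j=0}^{m-1}\|\sum_sa_s\mathbf q_{s-j}\|^2$. For $j\in\mathbb Z$, let

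$$\mathbf h_j=\sum_{Q\in\mathcal Q_m}\sum_{s\in Q}a_s\mathbf q_{s-j}\,\mathbb 1\{s-j\in Q\cup(Q-m)\}.$$

The indicator equals 1 when $0\le j<m$, so $a^\top\Gamma^ma\le\frac1m\sum_{j\in\mathbb Z}\|\mathbf h_j\|^2$. The vector inside the integral is $\sum_je^{\mathrm i\omega j}\mathbf h_j$, and Parseval's identity finishes the proof. ∎

We can now prove the main inequality.

**Lemma 5.** *If $\mathbf q_1,\dots,\mathbf q_n$ is $\tau$-flat with $\tau\ge1$, then*

$$\Big\|\sum_{t=1}^n\mathbf q_t\boldsymbol\zeta_t^\top\Big\|_F^2\le280\,\tau^2Ln\min\{r,\sqrt n\}.$$

*Proof.* Write $a_Q$ for the restriction of $a$ to $Q$. Lemma 4(c), the triangle inequality in $L^2$ and flatness give

$$a^\top\Gamma^ma\le4\tau^2\Big(\sum_{Q\in\mathcal Q_m}\|a_Q\|\Big)^2. \tag{4}$$

Apply (4) at scale $M$ to each coordinate sequence of $\boldsymbol\zeta$. These sequences are supported on $n/M$ intervals and have total squared norm at most $n$. The Cauchy–Schwarz inequality gives

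$$\langle K,\Gamma^M\rangle\le4\tau^2n^2/M.$$

Next, apply (4) to $a=\rho^{1/2}v$ for a unit vector $v$. Since $(\sum_Q\sqrt{\rho_Q}\|v_Q\|)^2\le48n$, the positive semidefinite matrix $\bar\Gamma^m=\rho^{1/2}\Gamma^m\rho^{1/2}$ has operator norm at most $192\tau^2n$. Since $\Gamma^m_{ss}\le1$, its trace is at most $48mn$. Lemma 4(b) now yields

$$|\langle E^m,\Gamma^m\rangle|=|\langle\bar E^m,\bar\Gamma^m\rangle|\le\min\{384\,r\tau^2n,\;48mn\}.$$

We substitute these bounds in Lemma 4(a). The choice $M=n$ gives

$$\|W\|_F^2\le4\tau^2n+192\,r\tau^2n\log_2n\le280\,r\tau^2nL.$$

The power of two $M\in[\sqrt n,2\sqrt n)$ gives $\|W\|_F^2\le4\tau^2n^{3/2}+24Mn\le52\tau^2n^{3/2}$. ∎

*Proof of Theorem 2.* Let $\tau=10\sqrt L$. The matrix $C$ in (3) satisfies $\|C\|_F^2\le\min\{r,d\}$. By Lemmas 2 and 5, the expert's regret against an $(r,1)$-trajectory is at most

$$1+2\tau\sqrt n+\|C\|_F\|W\|_F=O\Big(L\sqrt{n\min\{r,d\}\min\{r,\sqrt n\}}\Big).$$

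Lemma 1 gives the regret bound. Each round has $1+\log_2T$ active experts, so Lemma 2 gives the running time. ∎

### 3.3. A Minimax Strategy

The bound (4) allows the Fourier coefficients of different intervals to point in the same direction. For a martingale, such alignment is controlled by the covariance of the increments. Exploiting this recovers the optimal dependence on $r$.

**Theorem 3.** *Under Assumptions 1 and 2, there are deterministic experts with which Algorithm 1 satisfies, for all $\mathcal S,\mathbf r,\mathbf P$ simultaneously,*

$$\text{SW-Reg}_T(\mathcal S,\mathbf r,\mathbf P)=O\Big(GD\sum_{\mathcal I\in\mathcal S}\sqrt{r_{\mathcal I}\,|\mathcal I|\,(1+P_{\mathcal I})}\;\ln^2(e|\mathcal I|)\Big).$$

**Remark.** This matches Theorem 1(a) up to logarithmic factors whenever, on each segment, $r_{\mathcal I}$ or $P_{\mathcal I}$ is bounded. In particular, for $d\le T$ the minimax regret against the orbits of all non-expansive self-maps of a $d$-dimensional ball is $\widetilde\Theta(GD\sqrt{dT})$.

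**Clarification.** The experts in Theorem 3 come from a minimax argument, and we do not know how to implement them efficiently. We also leave open the exact rate when both $r$ and $P$ are large. FRESET is fast, but it stores $O(dT)$ numbers, whereas RESET stores $O(d\log T)$.

**Discussions on Curvature.** Suppose $\Phi$ is known, there is one segment, $P=0$, and the losses are $\lambda$-strongly convex. Applying $\Phi$ after each projected gradient step of size $1/(\lambda t)$ gives $O(\log T)$ regret by the usual proof. Theorem 1(b) shows that this gain disappears when $\Phi$ is unknown. The improvement from square roots to logarithms obtained by Yang et al. (2026) therefore has no analogue for this class. In dimension $2\log_2T+1$, FRESET is optimal up to logarithmic factors for all three types of losses.

**Discussions on Non-expansiveness.** Both the constant 1 and the Euclidean norm matter.

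A $(1+\varepsilon)$-Lipschitz self-map of $\mathcal Z$ becomes non-expansive when its values are shrunk toward a point of $\mathcal Z$ by the factor $1/(1+\varepsilon)$. Its orbits are therefore $(r,\varepsilon T)$-trajectories, and Theorem 2 gives regret $\widetilde O(r\sqrt T+r\sqrt\varepsilon\,T)$. Conversely, for $\varepsilon<1$ the construction for Theorem 1(b) with $P=\lfloor\varepsilon T\rfloor$ forces regret $\widetilde\Omega(\sqrt\varepsilon\,T)$ against such maps.

In the $\ell_\infty$ norm, every map between vertices of a cube is non-expansive and extends coordinatewise to a non-expansive self-map of the cube. With $r=1+\log_2T$, the first coordinates can count rounds while the last displays arbitrary signs. This forces linear regret.

## 4. Conclusion

A learner can compete with every non-expansive dynamical model on every segmentation without being given any model. The price is a factor polynomial in the dimension and logarithmic in the segment length, and the amortized running time is within a polylogarithmic factor of gradient descent. The proof uses only two properties of a trajectory: its Gram matrix has low rank and varies little along its diagonals. It remains open to attain the $\sqrt r$ dependence efficiently, to reduce the memory, and to find the exact exponent for curved losses in each fixed dimension.

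## A. Proofs

### A.1. Proof of Theorem 1

We draw the losses at random, independently across segments, and add the expected regrets. Some realization then attains the bound. Fix a segment $[n]$ with parameters $(r,P)$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs.

**(a)** Let $h=\max\{r,1+P\}\le n$. We divide $[n]$ into $h$ classes, each of size at least $\lfloor n/h\rfloor\ge n/(2h)$.

- If $h=r$, use the residue classes modulo $r$, with gradient $\epsilon_t\mathbf e_j$ on class $j$. For any signs $\sigma_j$, the sequence equal to $\frac12\sigma_j\mathbf e_j$ on class $j$ is an orbit of a signed cyclic permutation.
- Otherwise, use consecutive classes and gradients $\epsilon_t\mathbf e_1$. The sequence equal to $\frac12\sigma_j\mathbf e_1$ on class $j$ deviates from the identity map by at most $h-1=P$.

In both cases the learner's expected loss is zero. Choose the signs $\sigma_j$ in hindsight. Khintchine's inequality $\mathbb E|\sum_{t=1}^N\epsilon_t|\ge\sqrt{N/2}$ gives expected regret at least $\frac h2\sqrt{n/(4h)}=\frac14\sqrt{hn}$.

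**(b)** Set $b=\max\{2,\lceil n^{1/k}\rceil\}\le2n^{1/k}$ and $\theta=\sqrt{1-1/(2n)}$. Define a slowly contracting clock

$$\mathbf c_t=\frac{\theta^t}{\sqrt k}\big(e^{2\pi\mathrm it/b},\dots,e^{2\pi\mathrm it/b^k}\big)\in\mathbb C^k\cong\mathbb R^{2k}.$$

For distinct $s,t\in[n]$, take the least $j$ such that $b^j$ does not divide $s-t$. Then $j\le k$, and $e^{2\pi\mathrm i(s-t)/b^j}$ is a $b$-th root of unity other than 1. Its distance from 1 is at least $4/b$. Since $\theta^{s+t}\ge\theta^{2n}\ge1/2$, we get

$$\|\mathbf c_s-\mathbf c_t\|^2\ge\theta^{s+t}\|\theta^{-s}\mathbf c_s-\theta^{-t}\mathbf c_t\|^2\ge\frac8{kb^2}.$$

Let $\alpha=\frac1b\sqrt{(1+P)/(kn)}\le\frac12$, and define points of $\mathcal X$ by

$$\mathbf y_t=\tfrac14(\mathbf c_t,\epsilon_t),\qquad\mathbf u_t=\tfrac14(\mathbf c_t,\alpha\epsilon_t).$$

For distinct $s,t\in[n-1]$ we have $4\alpha^2\le\frac{1+P}{2n}\|\mathbf c_s-\mathbf c_t\|^2$. Hence

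$$16\|\mathbf u_{s+1}-\mathbf u_{t+1}\|^2\le\theta^2\|\mathbf c_s-\mathbf c_t\|^2+4\alpha^2\le16\Big(1+\frac P{2n}\Big)\|\mathbf u_s-\mathbf u_t\|^2.$$

With $\eta=(1+P/(2n))^{-1/2}$, the assignment $\mathbf u_t\mapsto\eta\mathbf u_{t+1}$ is therefore non-expansive. By the theorem of Kirszbraun (1934), every non-expansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a non-expansive extension to $\mathbb R^d$. Composing the extension with $\Pi_{\mathcal X}$ gives a non-expansive self-map of $\mathcal X$. The deviation of $\mathbf u$ from this map is at most $n(1-\eta)/2\le P$.

The learner cannot predict $\epsilon_t$, so its expected loss is at least $1/32$ per round. The comparator's loss is $(1-\alpha)^2/32\le(1-\alpha)/32$. The expected regret is at least

$$\frac{n\alpha}{32}\ge\frac{\sqrt{n(1+P)}}{64\sqrt k\,n^{1/k}}.\qquad∎$$

### A.2. Proof of Lemma 1

Fix a trajectory on each segment. Scan the segment, and start a new piece whenever the next step would bring the deviation within the current piece above 1. Each cut accounts for more than one unit of deviation, so $\mathcal I$ splits into at most $1+P_{\mathcal I}$ pieces. On every subinterval of a piece, the comparator is an $(r_{\mathcal I},1)$-trajectory.

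Let $\mathcal F$ consist of the maximal dyadic subintervals of all pieces, and define $\mathcal R$ as in Proposition 1.

At a vertex $J$ of height $h\ge1$, the two losses seen by Hedge differ by at most 1 in each round. Its regret is thus at most $(\ln2+\frac18)\sqrt{|J|}\le\sqrt{|J|}$, that is,

$$\sum_{t\in J}\langle\mathbf g_t,\mathbf z_{t,h}\rangle\le\min\Big\{\sum_{t\in J}\langle\mathbf g_t,\mathbf x_{t,h}\rangle,\ \sum_{t\in J}\langle\mathbf g_t,\mathbf z_{t,h-1}\rangle\Big\}+\sqrt{|J|}.$$

At height 0 we have $\mathbf z_{t,0}=\mathbf x_{t,0}$. Starting from the root, use the second alternative on $\mathcal R\setminus\mathcal F$ and the first on $\mathcal F$. By convexity and Proposition 1(a), the regret is at most

$$\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle\le\sum_{\mathcal I\in\mathcal S}\big(\mu(r_{\mathcal I},|\mathcal I|)+4\big)\sum_{J\in\mathcal F,\,J\subseteq\mathcal I}\sqrt{|J|}.$$

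Proposition 1(b), followed by the Cauchy–Schwarz inequality over the pieces, bounds the inner sum by $7\sqrt{|\mathcal I|(1+P_{\mathcal I})}$. ∎

### A.3. Proof of Lemma 2

**Corrected gradients.** By (1), $\|\mathbf q_t\|\le1$ and $\langle\mathbf q_t,\boldsymbol\nu_t\rangle\ge0$. Moreover, $\mathbf q_t-\mathbf g_t$ is a nonnegative multiple of $\boldsymbol\nu_t$. The projection satisfies $\langle\boldsymbol\nu_t,\bar{\mathbf x}_t-\mathbf u\rangle\ge0$ for all $\mathbf u\in\mathcal X$. Hence

$$\langle\mathbf g_t,\bar{\mathbf x}_t-\mathbf u\rangle\le\langle\mathbf q_t,\bar{\mathbf x}_t-\mathbf u\rangle\le\langle\mathbf q_t,\mathbf w_t-\mathbf u\rangle. \tag{5}$$

Taking $\mathbf u=\mathbf 0$ shows that $\langle\mathbf q_t,\mathbf w_t\rangle\ge-1$.

Give each bettor initial capital $\gamma_0=1/(8n^2)$ and gain $-\langle\mathbf q_t,\mathbf w_t^{Q,\omega}\rangle$ in each round $t\in Q$. There are at most $8n(1+\log_2n)\le8n^2$ bettors. Their total capital is therefore at most 1 initially, and at most $1+n\le2n$ at all times.

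**One batch.** Suppose a bettor starts batch $k$ with capital at least

$$\gamma_{k-1}V(\mathbf s)=\gamma_k(1+2\beta^2b)V(\mathbf s).$$

This holds for $k=1$. By (2), its gain in round $t$ is $\gamma_k\langle\nabla V(\mathbf s)+4\beta^2V(\mathbf s)\mathbf c,\;e^{-\mathrm i\omega t}\mathbf q_t\rangle$. We also have

$$2\langle\mathbf c,e^{-\mathrm i\omega t}\mathbf q_t\rangle\ge\|\mathbf c+e^{-\mathrm i\omega t}\mathbf q_t\|^2-\|\mathbf c\|^2-1.$$

Let $\mathbf c'$ be the sum within the batch after any number of its rounds. Adding up the gains, the capital at that time is at least

$$\gamma_k\Big[V(\mathbf s)+\langle\nabla V(\mathbf s),\mathbf c'\rangle+2\beta^2V(\mathbf s)\|\mathbf c'\|^2\Big]. \tag{6}$$

This is nonnegative, because $\|\nabla V\|\le\beta V$ and $1-x+2x^2>0$ for all $x$.

Call the batch *good* if $\beta\|\mathbf c'\|\le1$ at its end. In that case $V\le eV(\mathbf s)$ on the line segment from $\mathbf s$ to $\mathbf s+\mathbf c'$. The Hessian of $V$ has operator norm at most $\beta^2V$. By Taylor's theorem, (6) is then at least $\gamma_kV(\mathbf s+\mathbf c')$, which is the hypothesis for the next batch.

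A batch of length 1 is good because $\beta\le1$. A longer batch is a dyadic interval of length $m/\Lambda$. It is good whenever it satisfies the claimed flatness bound, because $\beta\cdot10\sqrt{bL}=10L/\sqrt\Lambda\le1$.

**Flatness.** We use induction over the dyadic intervals, ordered by right endpoint and then by length. Let $Q$ have length $m$ and end at round $t$. If $m<L$, then $\|\widehat{\mathbf q}_Q(\omega)\|\le m\le\sqrt{mL}$.

Suppose $m\ge L$. By induction, every batch that ended before $t$ is good, so all bettors have nonnegative capital after round $t$. Each capital is therefore at most $2n$. The batches of the bettors on $Q$ are singletons or proper subintervals of $Q$, so they are all good. For each grid frequency $\omega$, this gives

$$2n\ge\gamma_{m/b}V(\widehat{\mathbf q}_Q(\omega))\ge\frac{e^{-2L}}{16n^2}\exp\big(\beta\|\widehat{\mathbf q}_Q(\omega)\|\big).$$

Thus $\beta\|\widehat{\mathbf q}_Q(\omega)\|\le2L+\ln(32n^3)\le6L$, that is, $\|\widehat{\mathbf q}_Q(\omega)\|\le6\sqrt{mL}$.

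Up to a factor of modulus one, $\widehat{\mathbf q}_Q$ is a trigonometric polynomial of degree less than $m$. Bernstein's inequality, applied to its scalar projections, bounds the derivative of this polynomial by $m$ times its maximum norm. Every frequency is within $\pi/(8m)$ of the grid. The maximum is therefore at most $6\sqrt{mL}/(1-\pi/8)\le10\sqrt{mL}$, which completes the induction.

All final capitals are nonnegative, so $\sum_t\langle\mathbf q_t,\mathbf w_t\rangle\le1$. Summing (5) proves the regret bound.

**Running time.** Fix $Q$. At the start of a batch, FFTs of length $8m$ compute $\mathbf s=\mathbf s_\omega$ for all grid frequencies. Further FFTs compute the sum over $\omega$ of the first term of (2), for all rounds of the batch.

The sum of the second term is $-4\beta^2\gamma_k\sum_j\chi(t-j)\mathbf q_j$, where $j<t$ ranges over the batch and

$$\chi(\ell)=\sum_\omega V(\mathbf s_\omega)\cos(\omega\ell).$$

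One more FFT computes $\chi$. We evaluate the convolution online in the standard way (Fischer & Stockmeyer, 1974). Whenever a left child within the batch ends, we add its contribution to every round of its right sibling by FFT. Each pair $j<t$ is handled exactly once.

A batch thus costs $O(dmL+dbL^2)$. There are $m/b\le\Lambda=O(L^2)$ batches, so $Q$ costs $O(dmL^3)$. Summing over all dyadic $Q$ gives $O(dnL^4)$. ∎

### A.4. Proof of Theorem 3

Let $\epsilon_t$ be independent uniform signs. Let $\mathbf q_t=\epsilon_t\mathbf v_t$, where $\mathbf v_t$ lies in the unit ball and depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. We use two published results.

**Lemma 6** (Rakhlin et al., 2010; for time-varying comparators, Han et al., 2013). *For $\mathcal U\subseteq\mathcal X^n$, the minimax regret against $\mathcal U$, for linear losses with gradients in the unit ball, is at most*

$$2\sup_{\mathbf v}\;\mathbb E\sup_{\mathbf u\in\mathcal U}\sum_{t=1}^n\langle\mathbf q_t,\mathbf u_t\rangle.$$

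Since the losses are linear and $\mathcal X$ is convex, a randomized decision may be replaced by its mean. The bound therefore holds for deterministic learners.

**Lemma 7** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\mathbf a_t\in\mathbb R^d$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$, let $\mathbf Y=\sum_{t\le n}\epsilon_t\mathbf a_t$, and let $M=I_d+\sum_{t\le n}\mathbf a_t\mathbf a_t^\top$. With probability at least $1-\varepsilon$,*

$$\mathbf Y^\top M^{-1}\mathbf Y\le\ln\det M+2\ln(1/\varepsilon).$$

#### A.4.1. Joint flatness

Write $\Sigma_Q=|Q|^{-1}\sum_{t\in Q}\mathbf q_t\mathbf q_t^\top$, so that $\operatorname{tr}\Sigma_Q\le1$. Let $\sigma=11L$.

**Lemma 8.** *With probability at least $1-1/n$, the following holds for all powers of two $m\le n$, all $\omega$, and all weights $p_Q\in[0,1]$ on the dyadic intervals of length $m$:*

$$\sum_Qp_Q\,\widehat{\mathbf q}_Q(\omega)\widehat{\mathbf q}_Q(\omega)^*\preceq\sigma^2m\Big(I_d+\sum_Qp_Q\Sigma_Q\Big). \tag{7}$$

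*Proof.* Fix $m$, a frequency $\omega=2\pi j/n^2$ with $0\le j<n^2$, and $\psi\in\{\cos,\sin\}$. There are at most $2n^3$ such choices. Let

$$\mathbf Y_Q=m^{-1/2}\sum_{t\in Q}\psi(\omega t)\mathbf q_t.$$

For a set $S$ of $k$ dyadic intervals of length $m$, write $M_S=I_d+\sum_{Q\in S}\Sigma_Q$. Apply Lemma 7 to each signed sum $\sum_{Q\in S}\pm\mathbf Y_Q$, with $\varepsilon=(4n)^{-k}/(2n^4)$. Here $M\preceq M_S$ and $\ln\det M\le k$, so the right side of Lemma 7 is at most $12kL$.

There are at most $(2n)^k$ signed sets of size $k$, so the total failure probability is at most $1/n$. Outside the failure event, the Cauchy–Schwarz inequality gives, for every $S$ and $\mathbf x\in\mathbb R^d$,

$$\sum_{Q\in S}|\langle\mathbf x,\mathbf Y_Q\rangle|\le\sqrt{12|S|L\;\mathbf x^\top M_S\mathbf x}.$$

Apply this to the $k$ members of $S$ with the largest terms. The square of the $k$-th largest term is then at most $12L\,\mathbf x^\top M_S\mathbf x/k$. Summing over $k\le n$ gives

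$$\sum_{Q\in S}\mathbf Y_Q\mathbf Y_Q^\top\preceq12L^2M_S.$$

We now use $(\mathbf a+\mathbf b)(\mathbf a+\mathbf b)^*\preceq2\mathbf a\mathbf a^*+2\mathbf b\mathbf b^*$ twice. Combining the cosine and sine parts gives $\sum_{Q\in S}\widehat{\mathbf q}_Q\widehat{\mathbf q}_Q^*\preceq48L^2mM_S$ on the grid. Moving any frequency to the nearest grid point changes each $\widehat{\mathbf q}_Q$ by at most $\pi m/n$, and the squares of these changes sum to at most $10m$. So the bound holds for every $\omega$ with $116L^2\le\sigma^2$ in place of $48L^2$.

This proves (7) for weights in $\{0,1\}$. Integrating over the level sets $S=\{Q:p_Q>x\}$, for $x\in[0,1]$, proves it in general. ∎

#### A.4.2. Correlation with a trajectory

Assume (7), and fix an $(r,1)$-trajectory with the notation of Section 3.2. For each scale $m<n$ and each $Q\in\mathcal Q_m$, set

$$p_Q=\min\{1,\;r\rho_Q/n\}.$$

By Lemma 4(b), $\sum_{Q\in\mathcal Q_m}p_Q\le48r$. Define

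$$A=I_d+\sum_{m<n}\sum_{Q\in\mathcal Q_m}p_Q(\Sigma_Q+\Sigma_{Q-m}),\qquad\widetilde{\mathbf q}_t=A^{-1/2}\mathbf q_t.$$

The matrix $A$ depends on the trajectory. This causes no difficulty, because (7) holds for all weights simultaneously.

Let $\widetilde W$ and $\widetilde\Gamma^m$ be the matrices of Lemma 4 built from $\widetilde{\mathbf q}$. Since $\|A^{1/2}C\|_F^2\le r+\operatorname{tr}(A-I_d)\le r+96r\log_2n$, we have

$$\sum_t\langle\mathbf q_t,C\boldsymbol\zeta_t\rangle=\langle A^{1/2}C,\widetilde W\rangle\le\sqrt{r+96r\log_2n}\;\|\widetilde W\|_F. \tag{8}$$

Fix $m<n$, and let $p$ be the diagonal matrix on $(-m,n]$ with entry $p_s=p_Q$ for $s\in Q$. By (7), the matrix with columns $\sqrt{p_Q}\,A^{-1/2}\widehat{\mathbf q}_Q(\omega)$ has operator norm at most $\sigma\sqrt m$. The same holds with $\widehat{\mathbf q}_{Q-m}$ in place of $\widehat{\mathbf q}_Q$. Lemma 4(c) therefore gives $a^\top\widetilde\Gamma^ma\le4\sigma^2a^\top p^{-1}a$, and so

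$$|\langle E^m,\widetilde\Gamma^m\rangle|\le4\sigma^2\|N\|_*,\qquad N=p^{-1/2}E^mp^{-1/2}.$$

To bound $\|N\|_*$, let $B=\{s:p_s=1\}$. Then $|B|\le\min\{2n,48rm\}$. We split $N$ into three blocks.

- **Rows and columns outside $B$.** This block is $n/r$ times a submatrix of $\bar E^m$. By Lemma 4(b), its nuclear norm is at most $2n$.
- **Rows in $B$.** By the definition of $E^m$, this block is a difference of two products $XY^\top$ with $\|X\|_F^2\le|B|$ and $\|Y\|_F^2\le\sum_s1/p_s$. Since $\rho_Q\ge m$, the last sum is at most $2n\max\{1,n/(rm)\}$. Hence $\|X\|_F^2\|Y\|_F^2\le96n^2$, and the nuclear norm of the block is at most $20n$.
- **Rows outside $B$, columns in $B$.** This block is the transpose of a submatrix of the previous one, so its nuclear norm is also at most $20n$.

Thus $\|N\|_*\le42n$.

At the top scale, (7) and $A\succeq I_d$ give $\|A^{-1/2}\widehat{\mathbf q}_{[n]}(\omega)\|^2\le2\sigma^2n$. Applying Lemma 4(c) to the coordinate sequences of $\boldsymbol\zeta$ yields $\langle K,\widetilde\Gamma^n\rangle\le2\sigma^2n$. By Lemma 4(a),

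$$\|\widetilde W\|_F^2\le2\sigma^2n+84\sigma^2n\log_2n=O(L^3n).$$

The right side of (8) is therefore $O(L^2\sqrt{rn})$, uniformly over all $(r,1)$-trajectories.

#### A.4.3. Completing the proof

The event on which (7) fails contributes at most $n\cdot\frac1n=1$ to the expected supremum of $\sum_t\langle\mathbf q_t,C\boldsymbol\zeta_t\rangle$. The offset $\mathbf u_0$ contributes at most $2\,\mathbb E\|\sum_t\mathbf q_t\|\le2\sqrt n$. By Lemma 6, for each $r$ there is a deterministic learner with regret $O(L^2\sqrt{rn})$ against all $(r,1)$-trajectories.

Combine these learners for $r=1,2,4,\dots,n$ by Hedge, at an additional cost of $O(\sqrt{nL})$. Rounding $r$ up to a power of two preserves the trajectory property, and for $r>n$ the bound is trivial. The combined expert thus satisfies the hypothesis of Lemma 1 with $\mu(r,n)=O(\sqrt r\ln^2(en))$, which proves the theorem. ∎
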